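# Only One Consistent Multivariate Extension of Second-Order Stochastic Dominance Has Compact Linear or Semidefinite Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armbruster and Luedtke showed that a multivariate dominance constraint has a compact linear formulation when dominance is required for all nondecreasing concave utility functions. This relation is restrictive, so one would like a weaker relation that is equally easy to formulate. We prove that there is none among the relations that agree with second-order dominance for scalars, are transitive, and are preserved by mixtures and by nonnegative affine aggregation of the criteria. For finitely supported distributions with rational probabilities, theirs is the only such relation with linear or semidefinite formulations of size polynomial in the numbers of scenarios and criteria. Every strictly weaker relation of this kind has instances with $N$ scenarios and at most $2N$ criteria that need $\exp(N^{\gamma})$ linear inequalities, where $\gamma>0$ depends on the relation. The lower bounds use no complexity assumption, and they remain valid when an inverse polynomial error is allowed.

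**Keywords:** Stochastic dominance, stochastic programming, extended formulations

## 1 Introduction

A stochastic dominance constraint lets a decision-maker express risk preferences by naming a benchmark instead of a utility function. The model of Dentcheva and Ruszczyński (2003) is

$$\min_{x\in C}\ f(x)\quad\text{s.t.}\quad G(x)\succeq Y, \tag{1}$$

where $G(x)$ is the random outcome of decision $x$ and $Y$ is the benchmark. For a scalar outcome with finitely many scenarios, second-order stochastic dominance (SSD) has compact linear programming (LP) formulations (Dentcheva and Ruszczyński, 2003; Luedtke, 2008). With several criteria, one must first decide what $\succeq$ should mean.

Dentcheva and Ruszczyński (2009) chose *positive linear* dominance $\succeq_2^{\rm lin}$, which requires SSD for every nonnegative weighted sum of the criteria. The algorithm of Homem-de-Mello and Mehrotra (2009) for this model solves nonconvex subproblems. Armbruster and Luedtke (2011) chose the stronger relation $\succeq_2$, defined by all nondecreasing concave utilities. Using the theorem of Strassen (1965), they obtained an LP of polynomial size in every dimension. They also pointed out the cost: few solutions may dominate the benchmark in so strong a sense. Many relations lie between these two, and it is natural to look among them for one that is less restrictive and still has a compact formulation.

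In this paper, we show that this search must fail if the relation is to keep four basic properties shared by both choices. It should reduce to SSD for one criterion, be transitive, be preserved by mixtures, and be preserved when criteria are aggregated with nonnegative weights. We call such a relation a *consistent extension* of SSD. It need not be defined by utility functions. Throughout, distributions have finite support and rational probabilities.

Our first contribution is a uniqueness theorem: $\succeq_2$ is the only consistent extension with semidefinite formulations of size polynomial in the numbers of scenarios and criteria. This covers linear and second-order cone formulations, with arbitrary auxiliary variables. In particular, if a consistent extension accepts all the comparisons of $\succeq_2$ and even one more, it has no such formulations. Our second contribution is a stronger bound in the linear case. For every consistent extension strictly weaker than $\succeq_2$, the worst-case LP size is exponential in a power of the number of scenarios. In both bounds the number of criteria grows with the number of scenarios.

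Other classes of utilities have been used in dominance constraints by Haskell et al. (2013), and Light (2026) studies tractable relaxations of multivariate dominance. The work closest in spirit to ours is that of Yang and Yang (2026), who relate the coupling structure of an integral stochastic order to closure of its test functions under pointwise minimum. That concerns one type of representation, whereas we bound the size of every linear or semidefinite one. We use the factorization method of Yannakakis (1991) and a theorem of Lee et al. (2015). The difficulty is that the relation is unknown, so the hard instances must be built from a single, arbitrary comparison that $\succeq_2$ rejects.

In §2 we give the definitions and state the results. In §3 we show that every strictly weaker consistent extension satisfies an explicit inequality, and we turn this inequality into feasible points of a dominance constraint. The semidefinite and linear lower bounds are proved in §4 and §5, and §6 discusses their limits.

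## 2 Preliminaries

### 2.1 Multivariate extensions of second-order dominance

All random vectors have finite support and rational probabilities, and we identify them with their distributions. We write $W\succeq_2Y$ if $\mathbb E[u(W)]\ge\mathbb E[u(Y)]$ for all nondecreasing concave $u:\mathbb R^d\to\mathbb R$. We write $W\succeq_2^{\rm lin}Y$ if $v\cdot W\succeq_2v\cdot Y$ for all $v\ge0$.

A *consistent extension* consists of a relation $\succeq$ between $d$-dimensional distributions for each $d\ge1$, with the following properties.

- **(E1)** For $d=1$, the relation is $\succeq_2$.
- **(E2)** The relation is transitive.
- **(E3)** If $W\succeq Y$ and $W'\succeq Y'$, then any mixture of $W$ and $W'$ with rational weights dominates the mixture of $Y$ and $Y'$ with the same weights.
- **(E4)** If $W\succeq Y$, then $DW+b\succeq DY+b$ for every nonnegative $d'\times d$ matrix $D$ and every $b\in\mathbb R^{d'}$.

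By (E1) and (E4), every consistent extension implies $\succeq_2^{\rm lin}$. We call $\succeq$ *strictly weaker* than $\succeq_2$ if it is implied by $\succeq_2$ and differs from it in some dimension.

Examples arise from classes of nondecreasing concave utilities that contain $t\mapsto\min\{t,0\}$ and are closed under the substitutions in (E4). Three such classes are:

1. the functions $u(v\cdot x)$ with $v\ge0$, which give $\succeq_2^{\rm lin}$;
2. the utilities with diminishing returns, meaning $u(x+a+b)-u(x+a)\le u(x+b)-u(x)$ for $a,b\ge0$;
3. the minima of at most $k$ nondecreasing affine functions, for a fixed $k\ge2$.

Appendix A shows that each gives a relation strictly weaker than $\succeq_2$.

### 2.2 Problem definition and main results

Let $Y$ have $N$ equally likely scenarios $y^1,\dots,y^N\in\mathbb R^d$, not necessarily distinct. Define

$$K_\succeq(Y):=\{(w^1,\dots,w^N)\in\mathbb R^{Nd}: W\succeq Y\},$$

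where $W$ has the equally likely scenarios $w^j$. We write $K_2(Y)$ and $K_{\rm lin}(Y)$ for the sets given by $\succeq_2$ and $\succeq_2^{\rm lin}$.

A *linear formulation of size $R$* represents a set as the projection of a polyhedron defined by $R$ inequalities and any number of equations. A *semidefinite formulation of size $R$* uses a linear matrix inequality of order $R$ in place of the inequalities. The coefficients may be arbitrary real numbers depending on $Y$. For example, the formulation SSDLP of Armbruster and Luedtke (2011) describes $K_2(Y)$ by

$$w^j\ge\sum_i p_{ij}y^i\quad\forall j,\qquad (p_{ij})\text{ doubly stochastic}, \tag{2}$$

and has size $N^2+Nd$.

**Theorem 1.** *Let $\succeq$ be a consistent extension. The sets $K_\succeq(Y)$ all have semidefinite formulations of size bounded by a polynomial in $N$ and $d$ if and only if $\succeq$ equals $\succeq_2$.*

The lower bounds also apply to approximate formulations. Call $Y$ an *$N$-instance* if it has $N$ equally likely integer scenarios in $[-N,N]^d$, with $d\le2N$. Call a set $P$ a *relaxation* for $Y$ if

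$$K_\succeq(Y)\subseteq P\subseteq K_{\rm lin}(Y-N^{-2}\mathbf 1).$$

In particular, $K_\succeq(Y)$ is itself a relaxation.

**Theorem 2.** *Let $\succeq$ be a consistent extension that is strictly weaker than $\succeq_2$.*

1. *For every $a>0$ and infinitely many $N$, there is an $N$-instance for which every semidefinite formulation of every relaxation has size at least $N^a$.*
2. *There is $\gamma>0$ such that, for infinitely many $N$, there is an $N$-instance for which every linear formulation of every relaxation has size at least $\exp(N^\gamma)$.*

*Proof of Theorem 1, given Theorem 2.* Sufficiency follows from (2). Conversely, suppose the formulations exist. Then every $K_\succeq(Y)$ is convex.

If $w\ge y$, applying (E4) to the scalar comparison $1\succeq0$ and the map $t\mapsto y+t(w-y)$ gives $w\succeq y$. By (E3), $K_\succeq(Y)$ therefore contains every point that lies componentwise above a permutation of $(y^1,\dots,y^N)$. By (2) and the Birkhoff–von Neumann theorem, the convex hull of these points is $K_2(Y)$ (Armbruster and Luedtke, 2011, Theorem 7).

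Any two distributions can be written with the same number of equally likely scenarios, so $\succeq_2$ implies $\succeq$. Part 1 of Theorem 2 shows that $\succeq$ cannot be strictly weaker. □

**Notation and conventions.** From now on $\succeq$ is a consistent extension strictly weaker than $\succeq_2$. It is convenient to work with losses, so we write $X\preceq Z$ for $-X\succeq-Z$, and likewise for the other relations. Thus $X\preceq_2Z$ means $\mathbb E[\varphi(X)]\le\mathbb E[\varphi(Z)]$ for all nondecreasing convex $\varphi$, and it implies $X\preceq Z$. The sign change preserves (E1)–(E4) and the sizes of formulations. We write $[n]:=\{1,\dots,n\}$, $t^+:=\max\{t,0\}$, $e_i$ for a unit vector, $\delta_x$ for a point mass, and $I(\cdot)$ for an indicator.

## 3 A pooling inequality for weaker relations

Let $U_m$ be uniform on $e_1,\dots,e_m\in\mathbb R^m$. We call

$$U_m\preceq\Big(1-\frac1m\Big)\delta_0+\frac1m\,\delta_{T\mathbf 1} \tag{3}$$

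the *pooling inequality*. It compares a unit loss in one random criterion with a rare loss of size $T$ in all criteria together. For $\preceq_2$ it requires $T\ge m$, as the function $\varphi(x)=\max_ix_i$ shows. We prove that a strictly weaker relation allows $T$ to be smaller by a power of $m$.

We use the following consequence of convexity and monotonicity. If a random variable $\theta$ takes values in $[0,B]$ and $\mathbb E[\theta]\le\varepsilon B$, with $\varepsilon\in[0,1]$ rational, then

$$\theta\mathbf 1\preceq_2(1-\varepsilon)\delta_0+\varepsilon\delta_{B\mathbf 1}. \tag{4}$$

**Lemma 3.** *There are $k\ge2$, $C\ge1$ and a rational $\varepsilon>0$ with $\varepsilon C<1$ and $U_k\preceq(1-\varepsilon)\delta_0+\varepsilon\delta_{C\mathbf 1}$.*

*Proof.* Choose $X\preceq Z$ and a nondecreasing convex $\varphi$ with $\mathbb E[\varphi(X)]>\mathbb E[\varphi(Z)]$. Take a supporting affine function of $\varphi$ at each atom of $X$. Call these functions $\ell_1,\dots,\ell_k$, repeating one if needed so that $k\ge2$. Their gradients are nonnegative. After adding a common constant to them and to $\varphi$, we may assume that they are positive on both supports.

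Put $X'=(\ell_i(X))_i$ and $Z'=(\ell_i(Z))_i$. By (E4), $X'\preceq Z'$. Since $\max_i\ell_i\le\varphi$, with equality on the support of $X$,

$$\mu:=\mathbb E[\max_iX'_i]>\nu:=\mathbb E[\max_iZ'_i]>0.$$

Apply an independent uniformly random permutation to the coordinates of $X'$ and $Z'$. By (E3) and (E4), the resulting vectors satisfy $X''\preceq Z''$.

Let $\iota$ be the position to which the first maximal coordinate of $X'$ is sent. Then $\iota$ is uniform, independent of $X'$, and $X''\ge(\max_iX'_i)e_\iota$. Jensen's inequality gives $\mu U_k\preceq_2X''$.

Choose $B\ge\mu$ bounding all coordinates of $Z'$, and a rational $\varepsilon\in[\nu/B,\mu/B)$. Since $Z''\le(\max_iZ'_i)\mathbf 1$, inequality (4) gives $Z''\preceq_2(1-\varepsilon)\delta_0+\varepsilon\delta_{B\mathbf 1}$. Now use transitivity, divide by $\mu$, and set $C=B/\mu$. □

The next step is a submultiplicativity argument of the kind used for copies of $\ell_\infty^k$ in Banach spaces (James, 1964; Maurey and Pisier, 1976).

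**Theorem 4.** *There is $\gamma_0>0$ such that (3) holds with $T=\lceil m^{1-\gamma_0}\rceil$ for all sufficiently large $m$.*

*Proof.* We first show by induction that

$$U_{k^t}\preceq(1-\varepsilon^t)\delta_0+\varepsilon^t\delta_{C^t\mathbf 1}. \tag{5}$$

The case $t=1$ is Lemma 3. Split $k^{t+1}$ coordinates into $k$ equal groups with indicator vectors $\mathbf 1_g$. Apply (5) within each group and mix. This bounds $U_{k^{t+1}}$ by the distribution that is zero with probability $1-\varepsilon^t$ and otherwise uniform on the vectors $C^t\mathbf 1_g$. Applying Lemma 3 to this last part, through the map $e_g\mapsto C^t\mathbf 1_g$, completes the induction.

Now let $k_0=\max\{k,C^2\}$ and $t=\lfloor\ln m/\ln k_0\rfloor$, so that $k^t\le m$ and $C^t\le\sqrt m$. Mixing (5) over all $k^t$-element subsets of $[m]$ and using monotonicity gives

$$U_m\preceq(1-\varepsilon^t)\delta_0+\varepsilon^t\delta_{C^t\mathbf 1}.$$

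Choose $0<\gamma_0<\min\{1/2,\,-\ln(\varepsilon C)/\ln k_0\}$. For large $m$ we have $C^t\le T$ and $(\varepsilon C)^t\le T/m$, so (4) yields (3). □

### 3.1 From pooling to slack matrices

Both lower bounds use the same type of benchmark. Suppose (3) holds for integers $m$ and $T\ge1$. Given vectors $h,r^1,\dots,r^L\in\mathbb R^d$ and integers $n\ge m$ and $\ell\ge1$, let $Z$ have the $N=n+L$ equally likely scenarios

$$2Th,\qquad 2T\ell r^1,\dots,2T\ell r^L,\qquad 0\ \ (n-1\text{ times}). \tag{6}$$

The benchmark is $Y=-Z$. Put $\rho:=2T+1$.

**Lemma 5.** *Let $X$ denote a loss with equally likely scenarios $x^1,\dots,x^N$.*

1. *Suppose $a^1,\dots,a^m,c\in\mathbb R^d_+$ and an $\ell$-element set $\mathcal I\subseteq[L]$ satisfy*
$$\sum_{j=1}^ma^j-c\le h+\sum_{l\in\mathcal I}r^l. \tag{7}$$
*For any distinct $p_1,\dots,p_m\in[n]$, there is $X\preceq Z$ with $x^{p_j}=a^j-Tc$ for all $j$, and $x^p=0$ for the other $p\in[n]$.*
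2. *Suppose $v\ge0$, $v\cdot h=1$, $v\cdot r^l=0$ for all $l$, and $n\|v\|_1\le N^2$. Then, for every $E\subseteq[n]$, every $X\preceq_2^{\rm lin}Z+N^{-2}\mathbf 1$ satisfies*
$$\sum_{p\in E}v\cdot x^p\le\rho. \tag{8}$$

*Proof.* Let $r=\sum_{l\in\mathcal I}r^l$. In (6), replace the $\ell$ scenarios indexed by $\mathcal I$ with copies of their mean $2Tr$. Then replace $2Th$ and one of these copies with two copies of their mean $T(h+r)$. Finally, lower one copy of $T(h+r)$ to $T(\sum_ja^j-c)$, and lower $m-1$ of the zero scenarios to $-Tc$. Each step moves down in $\preceq_2$.

The $m$ lowered scenarios are the image of the right side of (3) under the map $y\mapsto\sum_jy_ja^j-Tc$. By (E2)–(E4), we may replace them with the $m$ scenarios $a^j-Tc$. There remain $n-m$ of the zero scenarios, and reordering proves part 1.

For part 2, $v\cdot Z$ equals $2T$ with probability $1/N$ and is zero otherwise. Hence $\sum_{p=1}^N(v\cdot x^p-N^{-2}\|v\|_1)^+\le2T$, which implies (8). □

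Every relaxation, written in losses, contains the points of part 1 and satisfies the inequalities of part 2. The slack of such an inequality at such a point is

$$\rho-\sum_{j=1}^mI(p_j\in E)\,\big(v\cdot a^j-T\,v\cdot c\big). \tag{9}$$

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its *psd rank* is the least $R$ for which its entries can be written as $\operatorname{tr}(F_iG_j)$, with positive semidefinite $F_i,G_j$ of order $R$. The following is the easy direction of the factorization theorems of Yannakakis (1991) and Gouveia et al. (2013). Appendix B recalls the proof.

**Lemma 6.** *Consider finitely many points of a set $P$ and finitely many linear inequalities valid for $P$. If $P$ has a linear (semidefinite) formulation of size $R$, then the matrix of slacks has nonnegative (psd) rank at most $R+1$.*

## 4 A lower bound for semidefinite formulations

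We use the following form of Theorem 1.8 of Lee et al. (2015).

**Theorem 7 (Lee, Raghavendra and Steurer).** *Suppose $f:\{0,1\}^q\to\mathbb R_+$ is not equal on $\{0,1\}^q$ to a sum of squares of polynomials of degree at most $s$. Then there is $C_f>0$ such that, for $n\ge2q$, the matrix with entries $f(\omega_S)$, indexed by $\omega\in\{0,1\}^n$ and by $q$-element sets $S\subseteq[n]$, has psd rank at least $C_f(n/\log n)^{s/2}$.*

We therefore need a function of the form (9) that has no sum-of-squares representation of low degree.

### 4.1 A function on a binary tree

Let $m$ be a power of two. Take the complete binary tree of depth $2H+\log_2m$, with the root at depth 0. Its leaves are bit strings, which we divide into $m$ *groups* according to their last $\log_2m$ bits. Each node $w$ other than the root has a binary variable $\xi_w$, and $\xi_{\rm root}:=1$. Each group $j$ has a binary variable $\zeta_j$. Writing $w0$ and $w1$ for the children of $w$, define

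$$g_j(\xi):=\sum_{\text{leaves }i\text{ in group }j}\xi_i,\qquad V(\xi):=\sum_{w\text{ internal}}(\xi_{w0}+\xi_{w1}-\xi_w)^+,$$

$$f(\xi,\zeta):=\rho-\sum_{j=1}^m\zeta_j\big(g_j(\xi)-TV(\xi)\big). \tag{10}$$

Telescoping gives $\sum_jg_j\le1+V$, so $f\ge\rho-1>0$.

The analysis rests on symmetrization and Markov's inequality, as in Nisan and Szegedy (1994).

**Lemma 8.** *Let $\Phi$ be a vector-valued polynomial of degree at most $s$ with $\|\Phi\|\le B$ on $\{0,1\}^H$, in the Euclidean norm. Then $\|\sum_{t=1}^H(\Phi(e_t)-\Phi(0))\|\le2s^2B$.*

*Proof.* We may take $\Phi$ multilinear. For a unit vector $u$, the polynomial $\theta\mapsto u\cdot\Phi(\theta\mathbf 1)$ has degree at most $s$ and is bounded by $B$ on $[0,1]$. Its derivative at zero is $u\cdot\sum_t(\Phi(e_t)-\Phi(0))$. Markov's inequality for polynomials bounds this derivative by $2s^2B$. □

**Theorem 9.** *If $m>32s^2\rho$ and $H$ is sufficiently large, then $f$ is not a sum of squares of polynomials of degree at most $s$.*

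*Proof.* Suppose $f=\|Q\|^2$ for a vector-valued polynomial $Q$ of degree at most $s$. Let $Q_i(\zeta)$ be its value when $\xi$ is the indicator of the path from the root to leaf $i$. Let $Q_{ii'}(\zeta)$ be its value when $\xi$ is the indicator of the union of the paths to $i$ and $i'$. Then

$$\|Q_i(\zeta)\|^2=\rho-\zeta_j\quad\text{if $i$ is in group $j$}. \tag{11}$$

Say that two leaves *split at depth $t$* if their last common ancestor has depth $t$. Fix a leaf $i$, a set of $H$ depths, and for each such depth $t$ a leaf $i_t$ that splits from $i$ there. The $H$ branches leading away from the path to $i$ are disjoint. Switching on any subset of them is therefore an affine substitution of $H$ binary variables, and it gives $V\le H$. Lemma 8 yields

$$\Big\|\sum_t\big(Q_{ii_t}(\zeta)-Q_i(\zeta)\big)\Big\|\le2s^2\sqrt{\rho+TH\|\zeta\|_1}. \tag{12}$$

Choose a depth uniformly in $\{0,\dots,H-1\}$, and then a uniformly random ordered pair of leaves $(i,i')$ splitting at that depth. Define

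$$\chi(\zeta):=\mathbb E\,\langle Q_i(\zeta),Q_{i'}(\zeta)\rangle .$$

This polynomial has degree at most $2s$, and $|\chi|\le\rho$ on $\{0,1\}^m$ by (11). We show that it is too sensitive at $\zeta=0$.

*The value at zero.* For $\zeta=0$, every value of $Q$ has squared norm $\rho$. Thus (12) gives

$$\sum_t\|Q_{ii_t}(0)-Q_i(0)\|^2=-2\Big\langle Q_i(0),\sum_t\big(Q_{ii_t}(0)-Q_i(0)\big)\Big\rangle\le4s^2\rho .$$

Averaging over $i$ and the $i_t$, we obtain $\mathbb E\|Q_{ii'}(0)-Q_i(0)\|^2\le4s^2\rho/H$. The same bound holds with $i$ and $i'$ exchanged. Hence $\mathbb E\|Q_i(0)-Q_{i'}(0)\|^2\le16s^2\rho/H$, and

$$\chi(0)\ge\rho-8s^2\rho/H. \tag{13}$$

*The value at $e_j$.* Fix $\zeta=e_j$ and a node $w$ of depth $H$. Let $\bar Q_{w,j'}$ be the mean of $Q_i(e_j)$ over the leaves $i$ below $w$ in group $j'$. We claim that these means hardly depend on $j'$.

Choose a depth uniformly in $\{H,\dots,2H-1\}$. Then choose uniformly a pair of leaves $(k,k')$ below $w$ that split at that depth and lie in groups $j$ and $j'$, respectively. Each leaf is uniform in its group below $w$ and independent of the depth. Conditioning on $k$ and averaging (12) shows that $\mathbb E[Q_{kk'}(e_j)]$ is within $2s^2\sqrt{\rho+TH}/H$ of $\bar Q_{w,j}$. Conditioning on $k'$ gives the same bound for $\bar Q_{w,j'}$. Therefore

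$$\|\bar Q_{w,j'}-\bar Q_{w,j}\|\le\eta:=4s^2\sqrt{\rho+TH}/H .$$

By (11), $\|\bar Q_{w,j}\|\le\sqrt{\rho-1}$. So the mean of $Q_i(e_j)$ over all leaves below $w$ has norm at most $\sqrt{\rho-1}+\eta$.

In the definition of $\chi$, condition on $i$ and on the depth-$H$ ancestor $w$ of $i'$. Then $i'$ is uniform below $w$, and so

$$\chi(e_j)\le\sqrt\rho\,\big(\sqrt{\rho-1}+\eta\big)\le\rho-\tfrac12+\eta\sqrt\rho. \tag{14}$$

For $H$ large in terms of $s$ and $T$, (13) and (14) give $\chi(0)-\chi(e_j)\ge1/4$ for every $j$. Lemma 8 applied to $\chi$ now yields $m/4\le8s^2\rho$, a contradiction. □

### 4.2 Proof of Theorem 2, part 1

Fix an integer $s>6a$. By Theorem 4, there are a power of two $m$ and an integer $T$ satisfying both (3) and $m>32s^2\rho$. Fix $H$ and $f$ as in Theorem 9. Let $q$ be the number of variables of $f$, and let $\ell$ be the number of internal nodes of the tree. Only $n$ will grow.

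Use one criterion for each $p\in\{0,\dots,n\}$, with unit vector $e_p$. Use two more for each triple $\tau=(p,p',p'')\in\{0,\dots,n\}^3$, with unit vectors $e^+_\tau$ and $e^-_\tau$. In (6), take

$$h=e_0,\qquad r^\tau=e_{p'}+e_{p''}-e_p-e^+_\tau+e^-_\tau .$$

Then $N=n+(n+1)^3$ and $d\le2N$. For large $n$, the benchmark is an $N$-instance.

A $q$-element set $S\subseteq[n]$ assigns its elements, in order, as positions to the variables of $f$. Give the root position 0. We apply part 1 of Lemma 5 with the following data:

- $p_j$ is the position of $\zeta_j$;
- $a^j$ is the sum of $e_p$ over the positions of the leaves in group $j$;
- $\mathcal I$ consists of the position triples of $(w,w0,w1)$, for the internal nodes $w$;
- $c=\sum_{\tau\in\mathcal I}e^+_\tau$.

Telescoping gives $h+\sum_{\tau\in\mathcal I}r^\tau=\sum_ja^j-c+\sum_{\tau\in\mathcal I}e^-_\tau$, so (7) holds.

For $\omega\in\{0,1\}^n$, put $\omega_0=1$ and $E=\{p\in[n]:\omega_p=1\}$, and define $v$ by

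$$v\cdot e_p=\omega_p,\qquad v\cdot e^\pm_\tau=\big(\pm(\omega_{p'}+\omega_{p''}-\omega_p)\big)^+ .$$

Then $v\cdot h=1$, $v\cdot r^\tau=0$, and $n\|v\|_1\le4nN\le N^2$. So part 2 of Lemma 5 applies.

The slack (9) is exactly $f(\omega_S)$. By Lemma 6 and Theorem 7, a semidefinite formulation of size $R$ of any relaxation satisfies $R+1\ge C_f(n/\log n)^{s/2}$. Since $s/2>3a$, we have $R\ge N^a$ for large $n$. □

## 5 A lower bound for linear formulations

For linear formulations, a smaller construction gives a much larger bound. It is a bipartite version of the matching game of Raz and Wigderson (1992), with some vertices marked.

### 5.1 A matrix indexed by matchings

The rows are the triples $(A,B,J)$ of subsets of $[m]$ with $J\subseteq A$ and $|A|=|B|+1$. The columns are the permutations $\sigma$ of $[m]$. For a row and a column, put

$$y:=|\{j\in J:\sigma(j)\notin B\}|,\qquad z:=|\{j\notin A:\sigma(j)\in B\}|.$$

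Let $\mathsf M$ be the matrix with entries $\rho-y(1-Tz)$. We use only that an entry is $\rho$ if $y=0$, and $\rho-1$ if $(y,z)=(1,0)$.

**Theorem 10.** *For odd $m\ge5$, the nonnegative rank $R$ of $\mathsf M$ satisfies $\ln R\ge(m-1)/(7056\rho)$.*

The proof uses the direct-sum and cut-and-paste arguments of Bar-Yossef et al. (2004). Information arguments of this type were applied to nonnegative rank by Braverman and Moitra (2013) and Braun and Pokutta (2016).

*Proof.* Write $\mathsf M=\sum_{i=1}^R\alpha_i(A,B,J)\beta_i(\sigma)$ with $\alpha_i,\beta_i\ge0$.

Regard $\sigma$ as a perfect matching between $m$ left and $m$ right vertices, and regard a row as a coloring. A left vertex has color $*$ if it is in $J$, color $1$ if it is in $A\setminus J$, and color $0$ otherwise. A right vertex has color $1$ if it is in $B$, and color $0$ otherwise. Then $y$ counts the edges of type $*0$ and $z$ counts those of type $01$. Call edges of types $00$, $11$ and $*1$ *neutral*.

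A *block* consists of two left and two right vertices. A *block state* is a coloring and a matching of a block for which both edges are neutral. There are 18 block states.

*A random frame.* Order each side uniformly at random. The first three vertices on each side form the *core*, and the others form $(m-3)/2$ consecutive blocks. Give each block an independent uniform block state. For each block, an independent fair coin decides whether its coloring or its matching is revealed. Let $F$ consist of the orderings, the coins and the revealed data.

Given $F$, the coloring and the matching outside the core are independent, because their hidden parts belong to different blocks. Let $\kappa$ be a coloring of the core with one more nonzero vertex on the left than on the right, and let $\pi$ be a matching of the core. Complete them with the random block states and define

$$\psi_i(\kappa,\pi):=\sqrt{\mathbb E[\alpha_i\mid F]\;\mathbb E[\beta_i\mid F]/\rho}.$$

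We view $\psi(\kappa,\pi)$ as a vector with inner product $\langle\psi,\psi'\rangle=\mathbb E\sum_i\psi_i\psi'_i$. Its squared norm is the expected entry of $\mathsf M$ divided by $\rho$. This is $1$ if the core has no $*0$ edge. It is $1-1/\rho$ if the core has one $*0$ edge and no $01$ edge. The product form also gives

$$\langle\psi(\kappa,\pi),\psi(\kappa',\pi')\rangle=\langle\psi(\kappa,\pi'),\psi(\kappa',\pi)\rangle. \tag{15}$$

*Adjacent core states are close.* Call two core states *adjacent* if they share an edge of type $10$ and, on the other four vertices, are block states with the same coloring or the same matching. We claim that their vectors satisfy

$$\|\psi-\psi'\|^2\le\Delta^2:=\frac{144\ln R}{m-1}. \tag{16}$$

Keep the shared edge fixed, and treat the other four core vertices as one more block, numbered 0, with its own random state and coin. Every resulting row and column has $y=0$. We can therefore draw an index $\Pi\in[R]$ with conditional probabilities $\alpha_i\beta_i/\rho$.

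Let $F'$ be $F$ together with the coin and revealed data of block 0. Let $\Theta_b$ be the hidden part of block $b$. The $\Theta_b$ are independent given $F'$, so the conditional mutual informations satisfy

$$\sum_b\mathrm I(\Pi;\Theta_b\mid F')\le\ln R.$$

Since the orderings are uniform, all $(m-1)/2$ terms are equal. Thus $\mathrm I(\Pi;\Theta_0\mid F')\le2\ln R/(m-1)$.

This information is the expected relative entropy of the law of $\Pi$ given $(F',\Theta_0)$ with respect to its law given $F'$. The state and coin of block 0 take 36 equally likely values, independently of $F$. Keep only the two values that give our two states and reveal their common part. For fixed $F$, they have the same reference law $\lambda$, and their conditional laws are $(\psi_i^2)_i$ and $(\psi_i'^2)_i$. Relative entropy is at least the squared Euclidean distance between the square roots of the two laws. Hence

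$$\mathrm I(\Pi;\Theta_0\mid F')\ge\tfrac1{36}\big(\|\psi-\sqrt\lambda\|^2+\|\psi'-\sqrt\lambda\|^2\big)\ge\tfrac1{72}\|\psi-\psi'\|^2,$$

which proves (16).

*Moving the edge of type $10$.* Name the core vertices $1,2,3$ and $1',2',3'$. Let $\kappa$ color them $(1,1,0)$ and $(0,1,0)$, and consider three matchings.

| Matching | Edges | Types under $\kappa$ |
|---|---|---|
| $\pi_0$ | $(1,1'),(2,2'),(3,3')$ | $10,\ 11,\ 00$ |
| $\pi_1$ | $(1,1'),(2,3'),(3,2')$ | $10,\ 10,\ 01$ |
| $\pi_2$ | $(1,2'),(2,3'),(3,1')$ | $11,\ 10,\ 00$ |

For either $\pi\in\{\pi_0,\pi_2\}$, exchanging the partners in its $11$ and $00$ edges gives $\pi_1$. Let $\kappa_\pi$ be $\kappa$ with the $11$ edge of $\pi$ recolored $00$. Then $(\kappa_\pi,\pi)$ is adjacent to both $(\kappa,\pi)$ and $(\kappa_\pi,\pi_1)$. These three states and $(\kappa,\pi_1)$ all have unit vectors, so (15) gives

$$\|\psi(\kappa,\pi_1)-\psi(\kappa_\pi,\pi)\|=\|\psi(\kappa,\pi)-\psi(\kappa_\pi,\pi_1)\|\le2\Delta .$$

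Thus $\|\psi(\kappa,\pi_1)-\psi(\kappa,\pi)\|\le3\Delta$ for both choices of $\pi$. It follows that $\|\psi(\kappa,\pi_0)-\psi(\kappa,\pi_2)\|\le6\Delta$.

Finally, let $\kappa^*$ be $\kappa$ with vertex 2 recolored $*$. The state $(\kappa^*,\pi_0)$ is adjacent to $(\kappa,\pi_0)$, so its unit vector is within $7\Delta$ of $\psi(\kappa,\pi_2)$. The state $(\kappa^*,\pi_2)$ has one $*0$ edge and no $01$ edge. By (15) and the Cauchy–Schwarz inequality,

$$1-\tfrac{49}2\Delta^2\le\langle\psi(\kappa^*,\pi_0),\psi(\kappa,\pi_2)\rangle=\langle\psi(\kappa^*,\pi_2),\psi(\kappa,\pi_0)\rangle\le\sqrt{1-\tfrac1\rho}\le1-\tfrac1{2\rho}.$$

So $\Delta^2\ge1/(49\rho)$, which is the stated bound. □

### 5.2 Proof of Theorem 2, part 2

Let $m$ be large and odd, and take $T$ from Theorem 4. Use $2m^2+2m$ criteria, with unit vectors $e^+_{jk},e^-_{jk},e^{\rm L}_j,e^{\rm R}_k$ for $j,k\in[m]$. In (6), take $n=m^2$, $\ell=m$ and

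$$h=\sum_je^{\rm L}_j-\sum_ke^{\rm R}_k,\qquad r^{jk}=e^+_{jk}-e^-_{jk}-e^{\rm L}_j+e^{\rm R}_k .$$

Since $T\le m$, the benchmark is an $N$-instance with $N=2m^2$. Identify $[n]$ with $[m]^2$.

For a column $\sigma$, put

$$p_j=(j,\sigma(j)),\qquad a^j=e^+_{j\sigma(j)},\qquad c=\sum_je^-_{j\sigma(j)},\qquad\mathcal I=\{p_1,\dots,p_m\}.$$

Then (7) holds with equality. For a row $(A,B,J)$, put $E=J\times([m]\setminus B)$ and define $v$ by

$$\begin{aligned}v\cdot e^+_{jk}&=I(j\in A,\,k\notin B),&\qquad v\cdot e^{\rm L}_j&=I(j\in A),\\ v\cdot e^-_{jk}&=I(j\notin A,\,k\in B),& v\cdot e^{\rm R}_k&=I(k\in B).\end{aligned}$$

Then $v\cdot h=|A|-|B|=1$, $v\cdot r^{jk}=0$, and $n\|v\|_1\le N^2$.

The slack (9) is $\rho-y(1-Tz)$, so the slack matrix is $\mathsf M$. By Lemma 6 and Theorem 10, a linear formulation of size $R$ of any relaxation satisfies

$$\ln(R+1)\ge\frac{m-1}{7056\,(2T+1)}. \tag{17}$$

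Since $T=\lceil m^{1-\gamma_0}\rceil$, we obtain $R\ge\exp(N^{\gamma_0/3})$ for large $m$. □

## 6 Concluding remarks

Armbruster and Luedtke adopted $\succeq_2$ mainly because it has a compact formulation. We have shown that, among consistent extensions, this property determines the relation. Any other relation with compact linear or semidefinite formulations must give up one of (E1)–(E4). Componentwise SSD gives up (E4), and comparison of means gives up (E1). This also supports their suggestion of enlarging the feasible set by lowering the benchmark, which leaves the size of the formulation unchanged.

Our results have three limitations. First, the number of criteria grows in the hard instances, so we make no claim for a fixed number of criteria. Second, the bounds concern linear and semidefinite formulations. They do not exclude mixed-integer formulations, or polynomial-time algorithms that use no compact formulation. Whether $\succeq_2$ is also the only consistent extension that can be tested in polynomial time remains open. Third, the semidefinite bound is only superpolynomial, and we do not know whether it can be raised to $\exp(N^\gamma)$.

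## A Justification of the examples in §2.1

Comparisons of expected utility satisfy (E2) and (E3). Closure under substitution gives (E4), and the utilities $\min\{t-\eta,0\}$ give (E1). To show that the three relations differ from $\succeq_2$, it suffices to verify (3) with $T<m$. Let $\varphi(x)=-u(-x)$, normalized so that $\varphi(0)=0$. We need $\sum_i\varphi(e_i)\le\varphi(T\mathbf 1)$.

In the second class, which contains the first, $\varphi$ has increasing increments in nonnegative directions. Telescoping gives the inequality with $T=1$.

In the third class, $\varphi=\max_{l\le k}\ell_l$ with nondecreasing affine $\ell_l$ and $\ell_l(0)\le0$. Each $\ell_l^+$ is superadditive on $\mathbb R^m_+$, so

$$\sum_i\varphi(e_i)\le\sum_l\sum_i\ell_l(e_i)^+\le\sum_l\ell_l(\mathbf 1)^+\le k\varphi(\mathbf 1)\le\varphi(k\mathbf 1).$$

Thus $T=k$ works. In all three examples $T$ is constant, and (17) gives the lower bound $\exp(\Omega(\sqrt N))$.

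## B Proof of Lemma 6

Let the formulation have variables $(x,z)$ and matrix inequality $\mathcal L(x,z)\succeq0$, where $\succeq$ here denotes the semidefinite order. Work in the affine hull of its feasible set. The kernel of $\mathcal L$ at a relative interior point is contained in its kernel at every feasible point, and hence at every point of the affine hull. Restricting $\mathcal L$ to the orthogonal complement of this kernel makes the system strictly feasible.

By conic duality, the slack of each valid inequality equals $\lambda+\operatorname{tr}(\Lambda\mathcal L(x,z))$ on the affine hull, with $\lambda\ge0$ and $\Lambda$ positive semidefinite. Choosing one $z$ for each of the given points yields a psd factorization of order at most $R+1$.

For a linear formulation, LP duality writes each slack as a nonnegative constant plus a nonnegative combination of the slacks of its $R$ inequalities. This is a nonnegative factorization with $R+1$ terms. □
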